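# Sharp Sparse Eigenvalue Conditions for Low-Rank Linear Regression With Matrix Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how far the design condition behind the two-step L2RM estimator of Kong, An, Zhang, and Zhu (2020) can be relaxed. Suppose that at most $s_0$ covariates are active and that their coefficient matrices have rank at most $r$. We show that the critical order of the sparse eigenvalue condition is $s_0\min(r,\sqrt{s_0})$, whereas order $s_0$ suffices for the Lasso. When $r$ and $s_0$ exceed a constant and there are at least $s_0r$ covariates, we construct a singular Gaussian design that is nearly orthonormal up to a constant fraction of the critical order. On this design, the two-step estimator is inconsistent however it is tuned. Above a constant multiple of the critical order, the error is at most proportional to the penalty level, provided that this level dominates the noise and the active covariates are retained. We also treat arbitrary norm penalties on $p\times p$ coefficient matrices. If $r^2\le s_0$ and $\max(512s_0,r^3)\le m\le s_0r$, then every norm that is consistent on all designs with sparse eigenvalue order $m$ has worst-case asymptotic rank-one risk at least of order $prs_0/(mn)$. A sum of the trace and Frobenius norms attains this bound.

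**Keywords:** Low rank; Lower bound; Matrix linear regression; Sparse eigenvalue; Trace norm.

## 1. Introduction

Regression of a matrix response on many scalar covariates arises in imaging genetics, where a brain connectivity matrix is related to a large number of markers. Kong et al. (2020) studied the low-rank linear regression model (L2RM)

$$
Y_i=\sum_{l=1}^s x_{il}B_{l0}+E_i,\qquad i=1,\dots,n, \tag{1}
$$

where $Y_i$, $B_{l0}$ and $E_i$ are $p\times q$ matrices. Let $\mathcal M=\{l:B_{l0}\ne0\}$ and $R=\sum_l\operatorname{rank}(B_{l0})$. We write $B_0\in\mathcal B(s_0,r)$ if $|\mathcal M|\le s_0$ and every rank is at most $r$, where $r\le\min(p,q)$.

Their procedure screens covariates by a marginal spectral norm and then penalizes the sum of the trace norms. Their Theorem 6 bounds the squared error by a multiple of $\lambda^2R$, where $\lambda$ is the penalty level. It relies on their Assumption (A13), which requires every set of covariates as large as the screened model to be well conditioned. We ask how small these sets can be made.

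Earlier answers fall into two groups. The first concerns penalties that ignore rank. Sparse eigenvalues of order proportional to $s_0$ suffice for the Lasso (Bickel, Ritov, and Tsybakov 2009). The same is true for a sum of Frobenius norms, whatever the dimension of the response (Eldar and Mishali 2009).

The second group covers the trace norm under stronger conditions. Raskutti, Yuan, and Chen (2019) assume a well-conditioned population covariance. Li, Liu, and Chen (2019) assume a restricted eigenvalue condition in a related model. The sharp thresholds of Zhang (2026) concern restricted isometry over low-rank matrices. In model (1), the decomposability argument of Negahban et al. (2012) leads to sparse eigenvalues of order $R\le s_0r$. Adcock et al. (2022) allow coefficients in any Banach space, at a cost that is quadratic in the sparsity. These arguments leave the required order between $s_0$ and $s_0\min(r,s_0)$.

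The aim of this article is to close this gap. Define

$$
m_*=s_0\min(r,\sqrt{s_0}).
$$

We make three contributions.

- For $r$ and $s_0$ above a constant and $s\ge s_0r$, we construct a design on which order $cm_*$ is insufficient for both steps. Screening ranks a block of inactive covariates above every active one, and the final estimator is hardly better than zero.
- We prove that order $Cm_*$ is sufficient when the active covariates are retained and $\lambda$ dominates the noise. In particular, order $Cs_0^{3/2}$ suffices at every rank.
- For square matrices, in the range of Theorem 3, we find the exact trade-off, up to constants, between the design condition that a norm penalty needs and its risk at rank one.

The exponent $3/2$ comes from Banach space theory. Our example uses the averaging over rank-one matrices that underlies Gordon and Lewis (1974). Our upper bound uses an inequality that follows, up to a constant, from Randrianantoanina (1998). Theorem 3 is in the spirit of Oymak et al. (2015), who showed that combining norms does not reduce the number of generic measurements needed for simultaneously structured signals.

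Section 2 describes the estimators and the construction. Section 3 states the theorems, and Section 4 gives a short discussion. The appendices contain the proofs.

## 2. Methodology

### 2.1. Screening and Estimation

For an array $B=(B_1,\dots,B_s)$, define

$$
J(B)=\sum_l\|B_l\|_*,\qquad J_F(B)=\sum_l\|B_l\|_F,\qquad \|B\|_F^2=\sum_l\|B_l\|_F^2,
$$

and $\|B\|_n^2=n^{-1}\sum_i\|\sum_lx_{il}B_l\|_F^2$. Let $\widehat\Sigma=n^{-1}\sum_ix_ix_i^T$ and $D_l=n^{-1}\sum_ix_{il}E_i$. The sparse eigenvalue of order $m$ of a matrix $\Sigma$ is

$$
\iota(m;\Sigma)=\min\{v^T\Sigma v:\|v\|_2=1,\ \|v\|_0\le m\}.
$$

The screening step computes $\widehat B_l^M=n^{-1}\sum_ix_{il}Y_i$ and keeps $\widehat{\mathcal M}_\gamma=\{l:\|\widehat B_l^M\|_{op}\ge\gamma\}$. Given a working set $\mathcal A$, a norm $\Omega$ and $\lambda>0$, let $\widehat B$ be any minimizer of

$$
\frac1{2n}\sum_{i=1}^n\Big\|Y_i-\sum_lx_{il}B_l\Big\|_F^2+\lambda\sum_l\Omega(B_l) \tag{2}
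$$

over arrays that vanish outside $\mathcal A$. The two-step estimator takes $\mathcal A=\widehat{\mathcal M}_\gamma$ and $\Omega=\|\cdot\|_*$. The choice $\gamma=0$ omits screening.

We call $\lambda$ *admissible* if $\lambda\ge2\max_{l\in\mathcal A}\|D_l\|_{op}$. This is the usual requirement that the penalty dominate the noise.

### 2.2. A Least Favorable Design

We build a regression function with two representations. The first uses $k$ covariates with orthogonal coefficient matrices. The second uses $N$ other covariates with rank-one coefficient matrices. The second has the smaller penalty until $N$ is of order $kd$, where $d$ is the size of the matrices.

Fix $\delta\in(0,1/4]$, a power of two $d\ge4$, and integers $t\ge1$ and $b\ge2500d/\delta$. Put $k=td^2$ and $N=bd^2$, and let $s\ge k+N$. Choose disjoint index sets $\mathcal M$ and $\mathcal N$ of sizes $k$ and $N$.

Kronecker products of

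$$
\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad
\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad
\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad
\begin{pmatrix}0&1\\-1&0\end{pmatrix}
$$

give an orthogonal basis of $\mathbb R^{d\times d}$ that consists of orthogonal matrices. Let $(U_j)_{j\in\mathcal M}$ list each member $t$ times. Let $(W_l)_{l\in\mathcal N}$ list the $b$ orthonormal bases of rank-one matrices supplied by Lemma 4. Define

$$
F_j=\sqrt{\frac{\delta}{td}}\,U_j\quad(j\in\mathcal M),\qquad
F_l=-\sqrt{\frac{1-\delta}{b}}\,W_l\quad(l\in\mathcal N),
$$

and set $F_l=0$ for all other $l$. For every $M\in\mathbb R^{d\times d}$,

$$
\sum_{j\in\mathcal M}\langle F_j,M\rangle F_j=\delta M,\qquad
\sum_{l\in\mathcal N}\langle F_l,M\rangle F_l=(1-\delta)M. \tag{3}
$$

Hence the Gram matrix $\Pi=(\langle F_l,F_{l'}\rangle)$ is an orthogonal projection. Let $z\sim N(0,I-\Pi)$ and $x_l=z_l/\sqrt{1-\Pi_{ll}}$. Denote the correlation matrix of $x$ by $\Sigma$, and put $S=\sum_{j\in\mathcal M}x_jU_j$.

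**Proposition 1.** This design has the following properties.

(i) $\lambda_{\max}(\Sigma)\le(1-\delta)^{-1}$, and $\iota(m;\Sigma)\ge1-2\delta$ for all $m\le\delta^2N/2304$.

(ii) Almost surely $S=\theta\sum_{l\in\mathcal N}x_lW_l$, for a constant $0<\theta\le\sqrt{kd/(\delta N)}$.

(iii) $\|E(x_jS)\|_{op}\le1$ for $j\in\mathcal M$, and $\|E(x_lS)\|_{op}\ge\sqrt{\delta(1-\delta)kd/N}$ for $l\in\mathcal N$.

When $p,q\ge d$, we pad all these matrices with zeros to size $p\times q$.

## 3. Theoretical Properties

We use the following conditions.

(C1) The $x_i$ are iid $N(0,\Sigma)$. The $\operatorname{vec}(E_i)$ are iid centered Gaussian vectors, independent of the covariates, with covariance at most $\sigma^2I$.

(C2) For an integer $m\ge2$ and a number $\iota>0$, we have $\max_l\widehat\Sigma_{ll}\le2$ and $\iota(m;\widehat\Sigma)\ge\iota$.

*Remarks.* Condition (C1) corresponds to (A10) and (A11) of Kong et al. (2020). Condition (C2) is their (A13) for standardized covariates, with the order $m$ left free.

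### 3.1. Lower Bound for the Two-Step Estimator

**Theorem 1.** For every $\varepsilon\in(0,1/2)$ there are constants $c,C>0$ with the following property. Suppose that $\min(r,\sqrt{s_0})\ge C$ and $s\ge s_0r$, and put $m=\lfloor cm_*\rfloor$. Then there exist a nonzero $B_0\in\mathcal B(s_0,r)$ and a singular correlation matrix $\Sigma$ with

$$
\lambda_{\max}(\Sigma)\le1+\varepsilon,\qquad \iota(m;\Sigma)\ge1-\varepsilon/2,
$$

for which the following statements hold under (C1).

(i) Let $w\ge\log s$ and $n\ge C\{mw+\sigma^2(p+q+w)\}$. With probability at least $1-e^{-w}$:

- (C2) holds with $\iota=1-\varepsilon$;
- at least $m$ inactive covariates have a larger screening statistic than every active covariate;
- for every $\gamma\ge0$ and every admissible $\lambda$, the two-step estimator satisfies

$$
\|\widehat B-B_0\|_F\ge(1-\varepsilon)\|B_0\|_F. \tag{4}
$$

(ii) If the model is held fixed, then almost surely, for all sufficiently large $n$, inequality (4) holds simultaneously for all $\gamma\ge0$ and all $\lambda>0$.

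Theorem 1 covers data-driven tuning, including random decoupling and cross-validation. It does not conflict with Kong et al. (2020), since the design violates (A13) at the order they assume. The failure is not caused by the active covariates alone: the eigenvalues of their correlation matrix lie in $[1-\varepsilon,1+\varepsilon]$.

### 3.2. Matching Upper Bound

For $\alpha\ge0$, let $\Omega_\alpha=\|\cdot\|_*+\alpha\|\cdot\|_F$. This is a spectral analogue of the sparse-group Lasso penalty of Simon et al. (2013). The next result is deterministic.

**Theorem 2.** Assume (C2), $B_0\in\mathcal B(s_0,r)$ and $\mathcal M\subseteq\mathcal A$, and let $\lambda$ be admissible.

(i) Let $\Omega=\Omega_\alpha$ and $L=\sqrt{2R}+\alpha\sqrt{s_0}$. If $m\ge256L^2/\{\iota(1+2\alpha)^2\}$, then

$$
\|\widehat B-B_0\|_F\le16\lambda L/\iota .
$$

(ii) Let $\Omega=\|\cdot\|_*$. If $m\ge1024s_0^{3/2}/\iota$, then

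$$
\|\widehat B-B_0\|_F\le J(\widehat B-B_0)\le64\lambda s_0^{3/2}\min(R,p,q)/\iota .
$$

Part (i) uses standard arguments. With $\alpha=0$, it gives the rate $\lambda^2R$ of Kong et al. (2020) as soon as $m\ge512R/\iota$. Part (ii) shows that the required order stops growing with the rank at $r=\sqrt{s_0}$. Thus $m\ge1024m_*/\iota$ always gives an error of at most $\lambda$ times a function of $(s_0,r,\iota)$. By Theorem 1, no such bound holds at order $cm_*$.

With $\alpha=\sqrt r$, part (i) needs only $m\ge384s_0/\iota$ and gives squared error $O(\lambda^2rs_0/\iota^2)$. Without screening, this modified estimator is therefore consistent in the example of Theorem 1, where $m\ge768s_0$.

### 3.3. Lower Bound for Arbitrary Norm Penalties

We next ask whether some norm can combine a weak design condition with the accuracy of the trace norm. Let $p=q$, and fix $s_0$ and $r$.

Consider correlation matrices $\Sigma$ of any size with $\lambda_{\max}(\Sigma)\le2$ and $\iota(m;\Sigma)\ge1/2$, and let $x\sim N(0,\Sigma)$. Call a norm $\Omega$ *$m$-faithful* if, for all such $\Sigma$ and all $B_0\in\mathcal B(s_0,r)$,

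$$
\sum_l\Omega(B_{l0})\le\sum_l\Omega(B_{l0}+H_l)\quad\text{whenever }\sum_lx_lH_l=0\text{ almost surely}. \tag{5}
$$

This property is necessary for the unscreened estimator (2) to be consistent on these designs. Indeed, adding $H$ does not change the fitted values, so $\widehat B$ satisfies (5) in place of $B_0$. The inequality then passes to the limit.

We measure accuracy in the simplest case of (1): one covariate with $n^{-1}\sum_ix_i^2=1$, and independent standard normal error entries. Define

$$
\mathcal R(\Omega)=\sup_{\operatorname{rank}(B)=1}\ \liminf_{n\to\infty}\ n\,E\inf_{\lambda>0}\|\widehat B-B\|_F^2,
$$

where $B$ is the true coefficient matrix. This definition allows oracle tuning. For the trace norm, $\mathcal R(\Omega)=O(p)$.

**Theorem 3.** There are absolute constants $c,C>0$ such that the following hold.

(i) Suppose that $4\le r\le\min(p,\sqrt{s_0})$ and $m\ge\max(s_0,r^3)$. Then every $m$-faithful norm satisfies

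$$
\mathcal R(\Omega)\ge c\,p\,rs_0/m .
$$

(ii) Suppose that $512s_0\le m\le s_0r$, and let $\alpha=32\sqrt{rs_0/m}$. Then $\Omega_\alpha$ is $m$-faithful and $\mathcal R(\Omega_\alpha)\le C\,p\,rs_0/m$.

Part (i) assumes neither decomposability nor orthogonal invariance. Where both parts apply, lowering the order from $s_0r$ by a factor $K$ multiplies the best possible rank-one risk by $K$, up to constants.

## 4. Discussion

We have shown that the sparse eigenvalue condition for L2RM can be weakened to order $s_0\min(r,\sqrt{s_0})$ and no further. For $r\le\sqrt{s_0}$, the original error rate survives down to this order. For larger ranks, the bound in Theorem 2(ii) is weaker than the original rate, and we do not know whether that loss is necessary. Our lower bounds concern the worst design that satisfies a sparse eigenvalue condition. They are not sample size lower bounds for independent Gaussian covariates.

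## Appendix A: Auxiliary Lemmas

The first lemma follows from Davidson and Szarek (2001, Theorem II.13) and the comparison inequality of Anderson (1955).

**Lemma 1.** (a) Let $\Gamma$ be a centered Gaussian $p\times q$ matrix whose vectorization has covariance at most $v^2I$. Then $E\|\Gamma\|_{op}\le v(\sqrt p+\sqrt q)$ and

$$
P\{\|\Gamma\|_{op}>v(\sqrt p+\sqrt q+u)\}\le e^{-u^2/2}.
$$

(b) For $m\le n$, all singular values of an $n\times m$ standard Gaussian matrix lie within $\sqrt m+u$ of $\sqrt n$ with probability at least $1-2e^{-u^2/2}$.

The next lemma is a form of the transfer principle of Oliveira (2016), proved by Maurey's sampling method.

**Lemma 2.** Under (C2), every vector $v$ and every array $\Delta$ satisfy

$$
\sqrt\iota\,\|v\|_2\le(v^T\widehat\Sigma v)^{1/2}+\frac{2\|v\|_1}{\sqrt m},\qquad
\sqrt\iota\,\|\Delta\|_F\le\|\Delta\|_n+\frac{2J_F(\Delta)}{\sqrt m}.
$$

*Proof.* Let $A=\widehat\Sigma-\iota I$ and $v\ne0$. Let $\bar v$ be the average of $m$ independent vectors, each equal to $\|v\|_1\operatorname{sign}(v_l)e_l$ with probability $|v_l|/\|v\|_1$. Since $\bar v$ is $m$-sparse,

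$$
0\le E(\bar v^TA\bar v)\le(1-m^{-1})v^TAv+2\|v\|_1^2/m .
$$

Hence $\iota\|v\|_2^2\le v^T\widehat\Sigma v+4\|v\|_1^2/m$, which gives the first claim.

Now apply this squared inequality to $v_l=\langle\Delta_l,\Gamma\rangle$, with $\Gamma$ standard Gaussian, and take expectations. Minkowski's inequality gives $E\|v\|_1^2\le J_F(\Delta)^2$, and the second claim follows. $\square$

Up to a constant, the following lemma is a consequence of the Schatten-4 factorization theorem of Randrianantoanina (1998). We give a direct proof.

**Lemma 3.** Let $H_1,\dots,H_k$ and finitely many $G_h$ be $p\times q$ matrices such that

$$
\Big(\sum_j\langle H_j,M\rangle^2\Big)^{1/2}\le\sum_h|\langle G_h,M\rangle|\quad\text{for every }M.
$$

Then $\sum_j\|H_j\|_*\le k^{3/4}\sum_h\|G_h\|_*$.

*Proof.* Expanding each $G_h$ in its singular value decomposition and relabeling gives

$$
\Big(\sum_j\langle H_j,M\rangle^2\Big)^{1/2}\le\sum_h\mu_h|u_h^TMv_h|, \tag{6}
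$$

where $u_h,v_h$ are unit vectors and the weights $\mu_h>0$ sum to the total trace norm of the original matrices. After adding terms of arbitrarily small total weight, we may assume that

$$
P=\sum_h\mu_hu_hu_h^T\quad\text{and}\quad Q=\sum_h\mu_hv_hv_h^T
$$

are invertible. By scaling, we may also assume $\sum_h\mu_h=1$. Then $P$ and $Q$ have trace one.

Put $K_j=P^{-1/2}H_jQ^{-1/2}$. For unit vectors $u,v$, apply (6) with $M=P^{-1/2}uv^TQ^{-1/2}$. By the Cauchy–Schwarz inequality,

$$
\Big\{\sum_j(u^TK_jv)^2\Big\}^{1/2}\le\sum_h\mu_h|u_h^TP^{-1/2}u|\,|v_h^TQ^{-1/2}v|\le1 .
$$

Next apply (6) with $M=K_j$, and sum over $j$. The last display gives

$$
\sum_j\langle H_j,K_j\rangle\le\sum_h\mu_h\sum_j|u_h^TK_jv_h|\le\sqrt k .
$$

The matrices $P^{1/4}$ and $Q^{1/4}$ have Schatten-4 norm one. Hölder's inequality therefore yields

$$
\|H_j\|_*^2\le\|P^{-1/4}H_jQ^{-1/4}\|_F^2=\langle H_j,K_j\rangle .
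$$

Thus $\sum_j\|H_j\|_*^2\le\sqrt k$, and the Cauchy–Schwarz inequality completes the proof. $\square$

**Lemma 4.** Let $0<\delta<1$, $d\ge4$, $b\ge2500d/\delta$ and $N=bd^2$. There are rank-one matrices $W_1,\dots,W_N$, forming $b$ orthonormal bases of $\mathbb R^{d\times d}$, such that

$$
\sum_{l\in I}\langle W_l,M\rangle^2\le\delta b\|M\|_F^2
$$

for every $M$ and every set $I$ with $|I|\le\delta^2N/2304$.

*Proof.* Draw $O_h,O_h'$, $1\le h\le b$, independently from Haar measure on $SO(d)$. The $h$th basis consists of the matrices $O_he_ie_j^TO_h'^T$. Put $m_0=\delta^2N/2304$ and define the seminorm

$$
f(M)=\max_{|I|\le m_0}\Big(\sum_{l\in I}\langle W_l,M\rangle^2\Big)^{1/2}.
$$

Fix $M$ with $\|M\|_F=1$. For independent uniform unit vectors $u,v$,

$$
E(u^TMv)^4\le3d^{-2}E\|Mv\|_2^4\le9d^{-4}.
$$

The inequalities of Hölder and Jensen give $Ef(M)\le(9m_0N/d^4)^{1/4}=\sqrt{\delta b}/4$.

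We use Theorem 5.17 of Meckes (2019). It states that an $\ell$-Lipschitz function on a product of copies of $SO(d)$, with the Euclidean sum of the Frobenius metrics, exceeds its mean by $u$ with probability at most $\exp\{-(d-2)u^2/(24\ell^2)\}$. The numbers $\langle W_l,M\rangle$ are the entries of the matrices $O_h^TMO_h'$, so $f(M)$ is $\sqrt2$-Lipschitz in the rotations. Therefore

$$
P\{f(M)>\sqrt{\delta b}/2\}\le\exp(-d\delta b/1536)<5^{-d^2}.
$$

The unit sphere has a $1/2$-net with at most $5^{d^2}$ points. For some realization, $f\le\sqrt{\delta b}/2$ on the whole net, and hence $f\le\sqrt{\delta b}$ on the sphere. $\square$

## Appendix B: Proof of Theorems

*Proof of Proposition 1.* The variance of $z_l$ equals $\nu_1^2=1-\delta/t$ on $\mathcal M$, equals $\nu_2^2=1-(1-\delta)/b$ on $\mathcal N$, and equals one elsewhere. All these values lie in $[1-\delta,1]$, so $\lambda_{\max}(\Sigma)\le(1-\delta)^{-1}$.

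Let $v$ be supported on a set $I$ with $|I|\le\delta^2N/2304$. By (3) and Lemma 4,

$$
v^T\Pi v=\Big\|\sum_lv_lF_l\Big\|_F^2\le\|v\|_2^2\sup_{\|M\|_F=1}\sum_{l\in I}\langle F_l,M\rangle^2\le2\delta\|v\|_2^2 .
$$

Dividing the coordinates by standard deviations that are at most one cannot decrease the sparse eigenvalue. This proves (i).

Since $z^T\Pi z=0$ almost surely, we have $\sum_lz_lF_l=0$. Hence

$$
S=\frac{\sqrt{td/\delta}}{\nu_1}\sum_{j\in\mathcal M}z_jF_j
=\frac{\nu_2}{\nu_1}\sqrt{\frac{(1-\delta)td}{\delta b}}\sum_{l\in\mathcal N}x_lW_l .
$$

As $t/b=k/N$, this proves (ii).

Finally, (3) gives $E(z_l\sum_{j\in\mathcal M}z_jF_j)=(1_{\{l\in\mathcal M\}}-\delta)F_l$. For $j\in\mathcal M$ and $l\in\mathcal N$, it follows that

$$
E(x_jS)=\frac{1-\delta}{\nu_1^2}U_j,\qquad
E(x_lS)=\frac{\sqrt{\delta(1-\delta)td/b}}{\nu_1\nu_2}W_l .
$$

This proves (iii). $\square$

*Proof of Theorem 1.* The proof has four steps.

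**Step 1: parameters.** Put $\delta=\varepsilon/4$, $\eta=\varepsilon/5$ and $t_0=\lceil5000/(\eta\delta)^2\rceil$. Let $d$ be the largest power of two not exceeding $\min(r,\sqrt{s_0/t_0})$. For $C$ large, $d\ge4$. Set

$$
t=\lfloor s_0/d^2\rfloor\ge t_0,\qquad b=\lfloor\eta^2\delta td\rfloor\ge2500d/\delta .
$$

Then

$$
s_0/2\le k\le s_0,\qquad \eta^2\delta kd/2\le N\le\eta^2\delta kd,\qquad k+N\le s_0r .
$$

Thus $\delta^2N/2304\ge cm_*$ for some $c>0$ depending only on $\varepsilon$. By enlarging $C$, we also ensure $m\ge768s_0$.

Take the design of Section 2.2. Proposition 1(i) gives the stated properties of $\Sigma$. Let $B_{j0}=U_j$ on $\mathcal M$ and $G_l=\theta W_l$ on $\mathcal N$, with both arrays zero elsewhere. By Proposition 1(ii), almost surely,

$$
Y_i=\sum_lx_{il}G_l+E_i,\qquad J(G)=\theta N\le\eta kd,\qquad \|B_0\|_F^2=kd. \tag{7}
$$

Write $B_l^M=E(x_lS)$. By Proposition 1(iii), $\|B_l^M\|_{op}$ is at most $1$ on $\mathcal M$ and at least $\sqrt{1-\delta}/\eta>9$ on $\mathcal N$.

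**Step 2: screening.** Apply Lemma 1(b) to each of the at most $s^m\le e^{mw}$ supports of size $m$. For $C$ large, with probability at least $1-e^{-w}/3$,

$$
|v^T\widehat\Sigma v-v^T\Sigma v|\le(\varepsilon/2)\,v^T\Sigma v\quad\text{for all $m$-sparse }v .
$$

On this event, (C2) holds with $\iota=1-\varepsilon$, and $1/2\le\widehat\Sigma_{ll}\le2$ for all $l$.

Let $S_i=\sum_{j\in\mathcal M}x_{ij}U_j$, and decompose

$$
\widehat B_l^M=\widehat\Sigma_{ll}B_l^M+T_l+D_l,\qquad T_l=\frac1n\sum_ix_{il}(S_i-x_{il}B_l^M).
$$

The matrix $S_i$ is supported in a $d\times d$ corner and has covariance at most $2td\,I$. The same holds for its Gaussian regression residual $S_i-x_{il}B_l^M$, which is independent of $x_{il}$. Conditionally on $(x_{il})_{i\le n}$, the matrices $T_l$ and $D_l$ are therefore centered Gaussian. Their covariances are at most $2td\widehat\Sigma_{ll}I/n$ and $\sigma^2\widehat\Sigma_{ll}I/n$, respectively.

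We have $td(d+w)\le2s_0w\le2mw$. Lemma 1(a) and a union bound show that, outside a further event of probability $2e^{-w}/3$, all $T_l$ and $D_l$ have operator norm at most $1/2$. Consequently,

$$
\max_{j\in\mathcal M}\|\widehat B_j^M\|_{op}\le3<\min_{l\in\mathcal N}\|\widehat B_l^M\|_{op}. \tag{8}
$$

Since $N\ge m$, the screening claim follows.

**Step 3: estimation.** Let $\mathcal A=\widehat{\mathcal M}_\gamma$. If $\mathcal A\cap\mathcal M=\emptyset$, then (4) is immediate. Otherwise (8) gives $\mathcal N\subseteq\mathcal A$, so $G$ is feasible in (2). Compare the objective at $\widehat B$ and at $G$. By (7) and admissibility,

$$
\lambda J(\widehat B)\le\lambda J(G)+\sum_{l\in\mathcal A}\langle D_l,\widehat B_l-G_l\rangle
\le\lambda J(G)+\frac\lambda2\{J(\widehat B)+J(G)\}.
$$

Hence $J(\widehat B)\le3J(G)\le\varepsilon kd$. Each $B_{j0}$ has operator norm at most one, so $\langle\widehat B,B_0\rangle\le\varepsilon\|B_0\|_F^2$. It follows that

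$$
\|\widehat B-B_0\|_F\|B_0\|_F\ge\langle B_0-\widehat B,B_0\rangle\ge(1-\varepsilon)\|B_0\|_F^2 .
$$

This proves (i).

**Step 4: arbitrary penalty levels.** By the strong law of large numbers, almost surely $\widehat\Sigma\to\Sigma$, every $D_l\to0$, and (8) holds eventually. In view of Step 3, it remains to treat $\mathcal A\supseteq\mathcal N$ with $\lambda<2\max_l\|D_l\|_{op}$.

Let $\widehat\Sigma_{\mathcal A}$ be the principal submatrix indexed by $\mathcal A$, acting on the covariate index of an array. The optimality conditions give

$$
\widehat\Sigma_{\mathcal A}(\widehat B-G)=(D_l-\lambda Z_l)_{l\in\mathcal A},\qquad\|Z_l\|_{op}\le1 .
$$

Put $\Xi=\widehat\Sigma_{\mathcal A}^{+}(D_l-\lambda Z_l)_{l\in\mathcal A}$, where $+$ denotes the pseudoinverse. The array $G+\Xi$ has the same fitted values as $\widehat B$. Since $\lambda>0$, this implies $J(\widehat B)\le J(G)+J(\Xi)$.

Almost surely $\ker\Sigma_{\mathcal A}\subseteq\ker\widehat\Sigma_{\mathcal A}$. Together with $\widehat\Sigma\to\Sigma$, this shows that the pseudoinverses stay bounded. There are finitely many sets $\mathcal A$, so $J(\Xi)\to0$ uniformly over the remaining $(\gamma,\lambda)$. Eventually $J(\widehat B)\le\varepsilon kd$, and (4) follows as in Step 3. $\square$

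*Proof of Theorem 2.* Put $\Delta=\widehat B-B_0$. Let $P_l$ and $Q_l$ project onto the column and row spaces of $B_{l0}$, and define

$$
\Delta_l'=P_l\Delta_l+(I-P_l)\Delta_lQ_l .
$$

This matrix has rank at most $2\operatorname{rank}(B_{l0})$, and $\|\Delta_l'\|_F\le\|\Delta_l\|_F$. The matrices $B_{l0}$ and $\Delta_l-\Delta_l'$ have orthogonal row spaces and orthogonal column spaces, so their trace norms add. Thus

$$
J(\widehat B)\ge J(B_0)+J(\Delta)-2J(\Delta').
$$

The triangle inequality also gives

$$
J_F(\widehat B)\ge J_F(B_0)+J_F(\Delta)-2\sum_{j\in\mathcal M}\|\Delta_j\|_F .
$$

Compare (2) at $\widehat B$ and at $B_0$, using $\sum_l\langle D_l,\Delta_l\rangle\le\lambda J(\Delta)/2$. We obtain

$$
\|\Delta\|_n^2+\lambda J(\Delta)+2\alpha\lambda J_F(\Delta)\le4\lambda J(\Delta')+4\alpha\lambda\sum_{j\in\mathcal M}\|\Delta_j\|_F. \tag{9}
$$

**Part (i).** The right side of (9) is at most $4\lambda L\|\Delta\|_F$. Since $J_F\le J$, we get $J_F(\Delta)\le4L\|\Delta\|_F/(1+2\alpha)$. Lemma 2 and the condition on $m$ then give $\sqrt\iota\,\|\Delta\|_F\le2\|\Delta\|_n$. Hence

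$$
\iota\|\Delta\|_F^2\le4\|\Delta\|_n^2\le16\lambda L\|\Delta\|_F .
$$

**Part (ii).** Let $P$ project onto the sum of the column spaces of the $B_{l0}$, and let $Q$ project onto the sum of their row spaces. Then

$$
J(\Delta')\le\sum_{j\in\mathcal M}(\|P\Delta_j\|_*+\|\Delta_jQ\|_*).
$$

Let $H$ be either of the arrays $(P\Delta_l)_l$ and $(\Delta_lQ)_l$. Every linear combination of the $H_l$ has rank at most $\rho=\min(R,p,q)$. Moreover, $\|H\|_n\le\|\Delta\|_n$ and $J(H)\le J(\Delta)$.

Put $A_i=n^{-1/2}\sum_lx_{il}H_l$, and let $\zeta_i$ be independent random signs. Khintchine's inequality states that $\|a\|_2\le\sqrt2\,E|\sum_i\zeta_ia_i|$ for every vector $a$ (Szarek 1976). Combine it with Lemma 2, applied to $v_l=\langle H_l,M\rangle$. For every $M$,

$$
\sqrt\iota\Big(\sum_{j\in\mathcal M}\langle H_j,M\rangle^2\Big)^{1/2}
\le\sqrt2\,E_\zeta\Big|\Big\langle\sum_i\zeta_iA_i,M\Big\rangle\Big|+\frac2{\sqrt m}\sum_l|\langle H_l,M\rangle| .
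$$

The expectation is a finite sum, and $E_\zeta\|\sum_i\zeta_iA_i\|_*\le\sqrt\rho\,\|H\|_n$. Lemma 3 therefore gives

$$
\sum_{j\in\mathcal M}\|H_j\|_*\le\frac{s_0^{3/4}}{\sqrt\iota}\Big\{\sqrt{2\rho}\,\|\Delta\|_n+\frac{2J(\Delta)}{\sqrt m}\Big\}.
$$

Insert this bound, for both choices of $H$, into (9) with $\alpha=0$. As $m\ge1024s_0^{3/2}/\iota$,

$$
\|\Delta\|_n^2+\frac\lambda2J(\Delta)\le8\lambda s_0^{3/4}\sqrt{2\rho/\iota}\,\|\Delta\|_n\le\|\Delta\|_n^2+32\lambda^2s_0^{3/2}\rho/\iota .
$$

This proves (ii). $\square$

*Proof of Theorem 3.* Below, $C$ denotes absolute constants. The first two steps prove (i), and the third proves (ii).

**Step 1: a faithful norm is small on a Gaussian matrix.** Use Section 2.2 with $\delta=1/4$ and with $d$ the largest power of two not exceeding $r$. Take

$$
t=\lfloor s_0/d^2\rfloor,\qquad b=\lceil36864\,m/d^2\rceil .
$$

Since $m\ge d^3$, we have $b\ge2500d/\delta$. Also $s_0/2\le k\le s_0$ and $36864\,m\le N\le Cm$. By Proposition 1(i), this design is among those in the definition of faithfulness.

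Let $O,O'$ be independent Haar orthogonal $p\times p$ matrices. Let $I_h$ be the diagonal matrix with $h$ ones and otherwise zeros, and put $\omega_h=E\,\Omega(OI_hO')$. The identity in Proposition 1(ii) is preserved under multiplication by $O$ and $O'$. Thus (5) gives

$$
\sum_{j\in\mathcal M}\Omega(OU_jO')\le\theta\sum_{l\in\mathcal N}\Omega(OW_lO').
$$

Taking expectations yields $k\omega_d\le\theta N\omega_1$. Hence $\omega_d\le C\omega_1\sqrt{rm/s_0}$.

Let $\Gamma$ be a standard Gaussian $p\times p$ matrix, independent of $O$ and $O'$. It has the same law as $O\Lambda O'$, where $\Lambda$ is the diagonal matrix of its singular values. Split $\Lambda$ into $\lceil p/d\rceil$ diagonal matrices with at most $d$ nonzero entries each. Every piece is $\|\Gamma\|_{op}$ times a convex combination of diagonal matrices with exactly $d$ nonzero entries, all equal to $\pm1$. By convexity and Lemma 1(a),

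$$
E\,\Omega(\Gamma)\le2\sqrt p\,\lceil p/d\rceil\,\omega_d\le C\omega_1p^{3/2}\sqrt{m/(rs_0)}. \tag{10}
$$

**Step 2: the risk bound.** We use the link between descent directions and small-noise risk (Oymak and Hassibi 2016), and prove the form that we need.

Choose a rank-one $B$ with $\|B\|_F=1$ and $\Omega(B)\ge\omega_1$. Put $\xi=c_1p^{-3/2}\sqrt{rs_0/m}$. By (10) and Markov's inequality, a small absolute constant $c_1\le1$ ensures that

$$
P\{\Omega(\xi\Gamma)<\Omega(B)\}\ge9/10 .
$$

Note that $\xi\le1/p$. Chebyshev's inequality gives $P(p/2\le\|\Gamma\|_F\le2p)\ge7/9$ for $p\ge4$. Both events are invariant under $\Gamma\mapsto-\Gamma$. Their intersection $\mathcal E$ with $\{\langle\Gamma,B\rangle\le0\}$ therefore has probability at least $1/3$. On $\mathcal E$,

$$
\frac{\langle\Gamma,\xi\Gamma-B\rangle}{\|\xi\Gamma-B\|_F}\ge\frac{\xi p^2}{12}. \tag{11}
$$

In the one-covariate model, we may represent $\widehat B$ as the minimizer over $A$ of

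$$
\tfrac12\|B+n^{-1/2}\Gamma-A\|_F^2+\lambda\Omega(A).
$$

Fix $\Gamma\in\mathcal E$. Consider any sequence of pairs $(n,\lambda)$, with $n\to\infty$, along which $\sqrt n\|\widehat B-B\|_F$ has a finite limit. Then $\widehat B\to B$, so eventually $\Omega(\xi\Gamma)<\Omega(\widehat B)$. The optimality condition gives

$$
\langle n^{-1/2}\Gamma-(\widehat B-B),\ \xi\Gamma-\widehat B\rangle\le\lambda\{\Omega(\xi\Gamma)-\Omega(\widehat B)\}\le0 .
$$

It follows that

$$
\sqrt n\,\|\widehat B-B\|_F\ge\frac{\langle\Gamma,\xi\Gamma-\widehat B\rangle}{\|\xi\Gamma-\widehat B\|_F},
$$

and (11) shows that the limit is at least $\xi p^2/12$. Thus, on $\mathcal E$,

$$
\liminf_{n\to\infty}\ n\inf_{\lambda>0}\|\widehat B-B\|_F^2\ge\xi^2p^4/144 .
$$

Fatou's lemma gives $\mathcal R(\Omega)\ge c_1^2\,p\,rs_0/(432m)$.

**Step 3: attainment.** For $\iota=1/2$ and $\alpha=32\sqrt{rs_0/m}$,

$$
\frac{256L^2}{\iota(1+2\alpha)^2}\le\frac{512rs_0}{\alpha^2}+256s_0\le m .
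$$

Given $\Sigma$, apply Theorem 2(i) without screening to a fixed design with $\widehat\Sigma=\Sigma$ and zero errors. Every $\lambda>0$ is admissible, and $\widehat B\to B_0$ as $\lambda\to0$. Each $\widehat B$ satisfies (5) in place of $B_0$, so $B_0$ does too. Hence $\Omega_\alpha$ is $m$-faithful.

In the one-covariate model, (C2) holds at every order with $\iota=1$. Theorem 2(i), applied with $\lambda=2n^{-1/2}\|\Gamma\|_{op}$, gives

$$
n\|\widehat B-B\|_F^2\le1024(\sqrt2+\alpha)^2\|\Gamma\|_{op}^2 .
$$

Since $E\|\Gamma\|_{op}^2\le Cp$ and $m\le rs_0$, we conclude that $\mathcal R(\Omega_\alpha)\le C\,p\,rs_0/m$. $\square$

## References

Adcock, B., Brugiapaglia, S., Dexter, N., and Moraga, S. (2022), "Near-Optimal Learning of Banach-Valued, High-Dimensional Functions via Deep Neural Networks," arXiv:2211.12633.

Anderson, T. W. (1955), "The Integral of a Symmetric Unimodal Function Over a Symmetric Convex Set and Some Probability Inequalities," *Proceedings of the American Mathematical Society*, 6, 170–176.

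Bickel, P. J., Ritov, Y., and Tsybakov, A. B. (2009), "Simultaneous Analysis of Lasso and Dantzig Selector," *The Annals of Statistics*, 37, 1705–1732.

Davidson, K. R., and Szarek, S. J. (2001), "Local Operator Theory, Random Matrices and Banach Spaces," in *Handbook of the Geometry of Banach Spaces* (Vol. I), Amsterdam: North-Holland, pp. 317–366.

Eldar, Y. C., and Mishali, M. (2009), "Robust Recovery of Signals From a Structured Union of Subspaces," *IEEE Transactions on Information Theory*, 55, 5302–5316.

Gordon, Y., and Lewis, D. R. (1974), "Absolutely Summing Operators and Local Unconditional Structures," *Acta Mathematica*, 133, 27–48.

Kong, D., An, B., Zhang, J., and Zhu, H. (2020), "L2RM: Low-Rank Linear Regression Models for High-Dimensional Matrix Responses," *Journal of the American Statistical Association*, 115, 403–424.

Li, G., Liu, X., and Chen, K. (2019), "Integrative Multi-View Regression: Bridging Group-Sparse and Low-Rank Models," *Biometrics*, 75, 593–602.

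Meckes, E. S. (2019), *The Random Matrix Theory of the Classical Compact Groups*, Cambridge: Cambridge University Press.

Negahban, S. N., Ravikumar, P., Wainwright, M. J., and Yu, B. (2012), "A Unified Framework for High-Dimensional Analysis of M-Estimators With Decomposable Regularizers," *Statistical Science*, 27, 538–557.

Oliveira, R. I. (2016), "The Lower Tail of Random Quadratic Forms With Applications to Ordinary Least Squares," *Probability Theory and Related Fields*, 166, 1175–1194.

Oymak, S., and Hassibi, B. (2016), "Sharp MSE Bounds for Proximal Denoising," *Foundations of Computational Mathematics*, 16, 965–1029.

Oymak, S., Jalali, A., Fazel, M., Eldar, Y. C., and Hassibi, B. (2015), "Simultaneously Structured Models With Application to Sparse and Low-Rank Matrices," *IEEE Transactions on Information Theory*, 61, 2886–2908.

Randrianantoanina, N. (1998), "Factorization of Operators on C\*-Algebras," *Studia Mathematica*, 128, 273–285.

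Raskutti, G., Yuan, M., and Chen, H. (2019), "Convex Regularization for High-Dimensional Multiresponse Tensor Regression," *The Annals of Statistics*, 47, 1554–1584.

Simon, N., Friedman, J., Hastie, T., and Tibshirani, R. (2013), "A Sparse-Group Lasso," *Journal of Computational and Graphical Statistics*, 22, 231–245.

Szarek, S. J. (1976), "On the Best Constants in the Khinchin Inequality," *Studia Mathematica*, 58, 197–208.

Zhang, R. Y. (2026), "Sharp Restricted Isometry Thresholds for Global Minima of Rank-Restricted Matrix LASSO," arXiv:2608.29018.
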